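# Memorization and Recovery in Shallow Neural Networks with Superquadratic Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-hidden-layer networks with positive output weights and activation $|\cdot|^p$, fitted to $n$ Gaussian samples in dimension $d$. The labels come from a teacher with $m^*$ hidden units, and the student may be arbitrarily wide. For $p=2$, a number of samples proportional to $d$ is known to leave the teacher as the only minimizer of the empirical loss. We prove that this fails for every $p>2$: the threshold has order $d^\gamma$, with $\gamma=p(m^*+2)/(2p+2m^*)$. The width of the teacher thus enters the exponent, and a single quartic unit requires $d^{6/5}$ samples. We also find the sharp constant below which a student can fit the data without learning anything. For $m^*=1$ we find the sharp constant for exact recovery and show that it is strictly larger.

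## 1 Introduction

A network with more parameters than data can usually fit its training set in many ways, and its test error then depends on which fit the algorithm selects. Networks with positive output weights can be an exception. Their hidden units cannot cancel each other, so a small dataset may determine the fitted function at any width.

Sarao Mannelli, Vanden-Eijnden and Zdeborová [1] studied this effect for the quadratic activation. They asked when the teacher is the only minimizer of the empirical loss, and proposed a threshold of about $(m^*+1)d$ samples. In that picture, unlimited over-parametrization costs only a constant factor in data.

Is this due to positivity alone, or does it need the activation to be quadratic? We answer the question for all powers $p>2$. Positivity still gives a threshold independent of the student's width, but the threshold is superlinear in $d$. It is set by the samples with the smallest labels, which form a vanishing fraction of the data.

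**Main contributions:**

- For all $p>2$ and $m^*\ge1$, we show that the teacher becomes the only minimizer at $n\asymp d^\gamma$. The upper and lower bounds match up to a constant.
- We compute a sharp threshold $\alpha_0d^\gamma$ for memorization. Below it, some minimizer has all its weights orthogonal to the teacher and predicts almost zero on new inputs. Above it, every minimizer does strictly better than the zero network.
- For $m^*=1$, we compute a sharp threshold $\alpha_cd^\gamma$ for exact recovery and prove that $\alpha_c>\alpha_0$. There are therefore three phases.

Sec. 2 defines the model. Sec. 3 gives the exponent and explains its origin. Secs. 4 and 5 give the two sharp thresholds. All proofs are in the appendix.

**Related works:** For $p=2$, the linear scaling in [1] agrees with results on phase retrieval and positive semidefinite matrix recovery [2, 3]. Nothing here depends on the constant in the quadratic case.

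The closest work for higher powers is by Kızıldağ [4]. For integer $p$, he shows that $O(md)$ samples identify a polynomial teacher among students of width at most $m$. With unrestricted width and signs, $\binom{d+p-1}{p}$ samples are needed. For even $p$, our results settle the case of unrestricted width and positive signs. Width-independent norm and generalization bounds for positive output weights were obtained in [5, 6]. Those are sufficient conditions for approximate learning and do not locate a threshold.

Memorization with signed output weights is studied in [7, 8]. Storing one pattern per unit and bounding the cross-talk is the principle of dense associative memories [9]. The natural scale for that construction is $d^{p/2}$, which also governs uniform convergence of empirical $p$-th moments [10]. Our threshold is polynomially smaller.

The proofs use Gordon's comparison inequality [11], Kaykobad's criterion for nonnegative solutions of linear systems [12], the small-ball method [13], and a Kashin-type correction as in [14]. Expanding each student unit around a teacher unit follows a familiar argument in super-resolution [15].

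## 2 Problem formulation

Fix a real $p>2$ and linearly independent teacher weights $w_1^*,\dots,w^*_{m^*}$. They are supported on the first $m^*$ coordinates of $\mathbb R^d$ and do not depend on $d$. The teacher and the student compute
$$f_*(x)=\sum_{\mu=1}^{m^*}|w_\mu^*\cdot x|^p,\qquad f(x)=\sum_{l=1}^m|w_l\cdot x|^p .$$
Positive output weights, such as the factors $1/m^*$ and $1/m$ in [1], are absorbed in the hidden weights.

The inputs $x_1,\dots,x_n$ are independent standard Gaussian vectors, and $y_i=f_*(x_i)$. The minimizers of the empirical square loss, viewed as functions, form the set
$$\mathcal M_{n,d}=\{f\text{ of any finite width}:\ f(x_i)=y_i\text{ for all }i\le n\}.$$
Their worst relative test error is
$$\mathcal E_{n,d}=\sup_{f\in\mathcal M_{n,d}}\frac{\mathbb E(f-f_*)^2}{\mathbb Ef_*^2},$$
where the expectations are over a new input. The zero network has relative error $1$. Throughout,
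$$n=\lfloor\alpha d^\gamma\rfloor,\qquad \gamma=\frac{p\,(m^*+2)}{2\,(p+m^*)}\in\Big(1,\frac p2\Big),$$
with $\alpha>0$ fixed. We write w.h.p. for "with probability tending to one as $d\to\infty$".

Our results concern the set of minimizers. The guarantees apply to any algorithm that reaches zero loss. Below the thresholds, we make no claim about which minimizer gradient descent selects.

## 3 Small Labels and the Sample Complexity Exponent

**Theorem 3.1 (Arbitrary teacher width).** *There are constants $0<\alpha_0\le\alpha_1<\infty$, depending on $p$ and the teacher, such that*
$$\lim_{d\to\infty}\mathbb P\big(\mathcal M_{n,d}=\{f_*\}\big)=\begin{cases}0&\text{if }\alpha<\alpha_0,\\ 1&\text{if }\alpha>\alpha_1.\end{cases}$$
*In the second case, w.h.p. every hidden weight of every minimizer is a multiple of a teacher weight.*

The proof is in Appendix A.6. For $p=4$ and $m^*=1,2,3,4$, the exponent is $6/5,\ 4/3,\ 10/7,\ 3/2$. It tends to $p/2$ as $m^*\to\infty$. At $p=2$ the formula gives $\gamma=1$ for every $m^*$, so this dependence on the teacher cannot be seen in the quadratic model.

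**Heuristic derivation of the exponent.** The unit with weight $y_i^{1/p}x_i/|x_i|^2$ outputs $y_i$ at $x_i$ and about $y_id^{-p/2}$ at the other samples. One such unit per sample therefore creates a background of size $nd^{-p/2}$. A label well above the background can be fitted by shrinking its own unit. A label below it cannot, because nothing can be subtracted. It must be shielded by making the other units nearly orthogonal to its input, and only $O(d)$ inputs can be shielded.

Since $\mathbb P(f_*\le t)\asymp t^{m^*/p}$ for small $t$, memorization should stop when
$$n\,(nd^{-p/2})^{m^*/p}\asymp d,$$
which is $n\asymp d^\gamma$. Theorem 3.1 shows that a constant factor more data excludes all other students as well.

## 4 Sharp Threshold for Memorization

Write $k=m^*$, and let $\xi$ be a standard normal variable. The cost of shielding one sample is described by
$$\Delta(\beta,t)=\min\big\{\mathbb E(\beta\xi-h)^2:\ \mathbb E|h|^p\le t^p\big\},\qquad\beta,t\ge0,$$
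where $h$ ranges over random variables. Set
$$J=\int_0^\infty\Delta(1,t)\,kt^{k-1}dt,\qquad \bar y=\mathbb Ef_*,\qquad \omega=(2\pi)^{-k/2}\,\mathrm{vol}\{g\in\mathbb R^k:f_*(g)\le1\},$$
and
$$\alpha_0=\left[\frac{2}{(k+2)\,J\,\omega\,\bar y^{k/p}}\Big(\frac k{k+2}\Big)^{k/2}\right]^{p/(p+k)}.$$

**Theorem 4.1.** *If $\alpha<\alpha_0$, then w.h.p. $\mathcal M_{n,d}$ contains a student with $n$ units, all orthogonal to the teacher weights, such that $\mathbb Ef^2=o(1)$. Moreover $\mathcal E_{n,d}\to1$ in probability.*

*If $\alpha>\alpha_0$, there is $c>0$ such that $\mathcal E_{n,d}\le1-c$ w.h.p.*

In words, zero training loss begins to guarantee some generalization exactly at $\alpha_0$. The proof is in Appendix A.5. For a single quartic unit, the bounds (A.4) below give $0.86<\alpha_0<1.08$.

## 5 Sharp Threshold for Recovery of a Single Unit

Above $\alpha_0$ the student has another option. It can keep a weakened copy of the teacher, tilt that copy slightly so that the smallest residual labels grow, and memorize the residual. For $m^*=1$ we show that this strategy is optimal. Define $\theta_c\ge0$ by
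$$\theta_c^2=\sup\Big\{\beta^2-\int_0^\infty\mathbb E\,\Delta\big(\beta,(s^{p-1}Y(s,\xi))^{1/p}\big)\,ds\Big\}.\tag{1}$$
The supremum is over $\beta,\varrho\ge0$ and measurable $Y\ge0$ such that
$$\Big(\int_0^\infty\mathbb E\,(Y(s,\xi)-s-\varrho\xi)^2\,ds\Big)^{1/2}\le\varrho.\tag{2}$$
Here $\varrho$ is the rescaled size of the tilt.

**Theorem 5.1 (Single unit teacher).** *Let $m^*=1$, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$, and*
$$\alpha_c=\Big(\sqrt{\pi/2}\;\theta_c/\|\xi\|_p\Big)^{p/(p+1)}.$$
*Then $\alpha_0<\alpha_c<\infty$. If $\alpha<\alpha_c$, there is $c>0$ such that $\mathcal E_{n,d}\ge c$ w.h.p. If $\alpha>\alpha_c$, then $\mathcal M_{n,d}=\{f_*\}$ w.h.p.*

The proof is in Appendix A.7. The worst test error thus tends to $1$ below $\alpha_0$, stays away from $0$ and $1$ between $\alpha_0$ and $\alpha_c$, and is exactly $0$ above $\alpha_c$. For $m^*\ge2$ we locate the recovery threshold only up to a constant factor.

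## A Proofs and Technical Lemmas

### A.1 Notation and standard facts

Put $D=d-k$. Split inputs as $x=(g,z)$ and weights as $w=(u,v)$ in $\mathbb R^k\times\mathbb R^D$, and write $g^\mu=w_\mu^*\cdot g$. Let
$$\ell=\log d,\qquad\eta=d^{-1/5},\qquad\kappa=d^{-1/20}.$$
The positive constants $c,C$ do not depend on $d$ and may change between occurrences. Estimates on the data are understood to hold w.h.p.

Define $\delta$ by $n\omega\delta^k=D$. Since $\gamma>1$, it is polynomially small in $d$. Put $s_i=y_i^{1/p}/\delta$ and order the samples so that $s_1\le\dots\le s_n$. Let
$$N=\lfloor D\ell^k\rfloor,\qquad T=\{j:j\le D/\ell\},\qquad \theta=\bar y^{1/p}\omega^{1/k}\alpha^{1/p+1/k}.$$
Let $Z$ have rows $z_1,\dots,z_N$ and let $Z'$ have the remaining rows. These are independent standard Gaussian matrices, independent of the $g_i$.

For $t\le2\ell$, the expected number of $s_i\le t$ is $Dt^k(1+O(\delta^2t^2))$. Binomial concentration, the law of large numbers and Gaussian tails give
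$$\max_{j\le N}|s_j-(j/D)^{1/k}|\le d^{-c},\qquad \sum_{i>N}s_i^p\sim n\bar y\delta^{-p}\sim\theta^pD^{p/2},\qquad\max_i|g_i|\le\ell.\tag{A.1}$$
When $k=1$ we normalize $w_1^*=1$ and replace $x_i$ by $-x_i$ if needed, so that $g_i=\delta s_i$.

**Gaussian facts** (see [16]). An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

Let $\xi_0,\boldsymbol\xi,\zeta$ be independent standard Gaussians in $\mathbb R,\mathbb R^N,\mathbb R^D$. For compact index sets and continuous $\psi(v,\nu)$, Gordon's inequality [11] states that
$$\mathbb E\min_v\max_\nu\big[\nu\cdot Zv+|v||\nu|\xi_0+\psi\big]\ge\mathbb E\min_v\max_\nu\big[|v|\,\boldsymbol\xi\cdot\nu+|\nu|\,\zeta\cdot v+\psi\big].\tag{A.2}$$
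With two maxima, the reverse inequality holds by Slepian's lemma.

Define the width $\mathcal W(K)=D^{-1/2}\,\mathbb E\max_{v\in K}\zeta\cdot v$. Apply Slepian's version to $Z'$, with $\nu$ in the unit ball of the norm dual to $\|\cdot\|_p$, and drop $\xi_0$ by Jensen's inequality. For compact $K\ni0$ inside the ball of radius $B$, this gives Chevet's bound
$$\mathbb E\max_{v\in K}\|Z'v\|_p\le\sqrt D\,\mathcal W(K)+CBn^{1/p}.\tag{A.3}$$
Since $\gamma<p/2$, the last term is $o(\sqrt D)$ when $B\le\ell^C$.

**The function $\Delta$.** Its minimizer can be taken to be a function of $\xi$ with $|h|\le\beta|\xi|$. The function $\sqrt\Delta$ is the $L^2$ distance from $\beta\xi$ to an $L^p$ ball. It is therefore jointly convex, homogeneous of degree one, nonincreasing in $t$, and $1$-Lipschitz in each variable. Also
$$(\beta-t)_+\le\sqrt{\Delta(\beta,t)}\le(\beta-t/\|\xi\|_p)_+ .\tag{A.4}$$

**The Taylor remainder.** Put $\sigma(s)=|s|^{p-2}s$ and $R(s,h)=|s+h|^p-|s|^p-p\sigma(s)h$. For every $\epsilon>0$,
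$$R(s,h)\asymp|s|^{p-2}h^2+|h|^p,\tag{R1}$$
$$|R(s,h+h')-R(s,h)|\le\epsilon R(s,h)+C_\epsilon R(s,h'),\tag{R2}$$
$$R(s,h)\le(1+\epsilon)|h|^p+C_\epsilon|s|^{p-2}h^2,\tag{R3}$$
$$R(s,h)+R(s,h')\ge2\,|(h-h')/2|^p.\tag{R4}$$
Taylor's formula gives (R1). Young's inequality and $|\partial_hR|\le C(|s|^{p-2}|h|+|h|^{p-1})$ give (R2). For (R3), use homogeneity, (R1), and $R(s,1)\to1$ as $s\to0$. Finally, (R4) follows from $R\ge0$ and Clarkson's inequality $|a+b|^p+|a-b|^p\ge2|a|^p+2|b|^p$.

### A.2 Four lemmas on Gaussian matrices

**Lemma A.1.** *There are $c>0$ and an integer $L_0$, independent of $\alpha$, such that w.h.p., with $M=L_0D$:*

*(i) for all $u',u,v$, at least $cM$ indices $j\le M$ satisfy both $|u'\cdot g_j|\ge c\delta|u'|$ and $|u\cdot g_j+v\cdot z_j|\ge|v|$;*

*(ii) for all $b=(b_1,\dots,b_k)\in(\mathbb R^D)^k$, some $j\le M$ satisfies $\sum_\mu\sigma(g_j^\mu)\,b_\mu\cdot z_j\le-c\delta^{p-1}|b|$.*

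*Proof.* Condition on $s_{M+1}$, which is at least $1$ w.h.p. Up to order, the pairs $(\tilde g_j,z_j)$ with $\tilde g_j=g_j/(\delta s_{M+1})$, $j\le M$, are i.i.d. The density of $\tilde g_j$ is within a factor $1+o(1)$ of uniform on $\{f_*\le1\}$.

Consider the events in (i) and (ii) with $\tilde g$ in place of $g$ and $1$ in place of $\delta$. Each has probability at least $2c$, for a small $c$ independent of $L_0$. For (i), use $\mathbb P(|a+\xi|\ge1)\ge\mathbb P(|\xi|\ge1)$. For (ii), choose $\mu$ with $|b_\mu|$ largest and restrict to the region where $|\tilde g^\mu|\ge1/2$ and the other $\tilde g^{\mu'}$ are small.

These events are Boolean combinations of boundedly many half-spaces in feature spaces of dimension $O(d)$. They form a class of VC dimension $O(d)$. By the VC inequality [16], all empirical frequencies are w.h.p. within $C\sqrt{d/M}$ of the probabilities. Take $L_0$ large. ∎

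**Lemma A.2.** *W.h.p., for every $h\in\mathbb R^N$ there is $v$ such that $Zv-h$ vanishes on $T$, and both $|v|$ and $\|Zv-h\|_\infty$ are at most $\ell^C|h|/\sqrt D$.*

*Proof.* Since $\log\binom N{2|T|}=o(D)$, every set of $2|T|$ rows of $Z$ has least singular value at least $\sqrt D/2$. Also $\|Z\|\le2\sqrt N$. Given $\nu\in\mathbb R^N$, let $I$ consist of $T$ and the indices of the $|T|$ largest $|\nu_j|$ outside $T$. Then
$$|\nu_{I^c}|\le\|\nu_{T^c}\|_1/\sqrt{|T|},\qquad \tfrac12\sqrt D\,|\nu_I|\le|Z^\top\nu|+2\sqrt N|\nu_{I^c}|.$$
Hence $|Z^\top\nu|+\|\nu_{T^c}\|_1\ge\ell^{-C}\sqrt D|\nu|$. The left side is the support function of $\{Zv+h':|v|\le1,\ \|h'\|_\infty\le1,\ h'_T=0\}$. This set therefore contains the ball of radius $\ell^{-C}\sqrt D$. ∎

For a nonempty compact convex $H\subset\mathbb R^N$, put $e_H(\beta)^2=D^{-1}\mathbb E\,\mathrm{dist}(\beta\boldsymbol\xi,H)^2$.

**Lemma A.3.** *Fix $H$, a unit vector $\hat\zeta$, and $1\le B\le\ell^C$. Each of the following has probability at least $1-\exp(-d^{1/3})$.*

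*(i) All $v$ with $|v|\le B$ satisfy $e_H(|v|)\le(|v|^2-(v\cdot\hat\zeta)^2)^{1/2}+D^{-1/2}\mathrm{dist}(Zv,H)+\eta$.*

*(ii) For given $q,\beta$ with $e_H(\beta)+\eta\le q\le\beta\le B$, there is $v$ with $|v|\le\beta$, $v\cdot\hat\zeta=\sqrt{\beta^2-q^2}$ and $Zv\in H$.*

*Proof.* Let $\psi$ be the support function of $H$. The function $\mathrm{sd}(h)=\max_{|\nu|=1}[\nu\cdot h-\psi(\nu)]$ is $1$-Lipschitz, and its positive part is $\mathrm{dist}(h,H)$. Thus $S=\mathbb E\,\mathrm{sd}(\beta\boldsymbol\xi)$ satisfies
$$S\le\sqrt D\,e_H(\beta)\le S_++\beta.$$
Prescribing $|v|=\beta$ and $v\cdot\hat\zeta$ defines a sphere $\Sigma$, whose radius we call $q$. Put
$$X_1=\min_{v\in\Sigma}\max_{|\nu|=1}[\nu\cdot Zv-\psi(\nu)],\qquad X_2=\max_{|\nu|=1}\min_{v\in\Sigma}[\nu\cdot Zv-\psi(\nu)].$$
Condition on $Z\hat\zeta$ and apply (A.2) to the restriction of $Z$ to $\hat\zeta^\perp$, and then to its negative transpose. The $\xi_0$ term has mean zero because both index sets are spheres. With $\zeta'$ standard Gaussian in $\mathbb R^{D-1}$, we get
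$$\mathbb EX_2\le S-q\,\mathbb E|\zeta'|\le\mathbb EX_1,\qquad\sqrt D-1\le\mathbb E|\zeta'|\le\sqrt D.$$
Both $X_i$ are $B$-Lipschitz in $Z$. They are within $\eta\sqrt D/3$ of their means, except with probability $\exp(-d^{3/5}/\ell^C)$.

Since $\mathrm{dist}(Zv,H)\ge(X_1)_+$ on $\Sigma$, this proves (i) on $\Sigma$ with error $\eta/2$. A union bound over a grid of mesh $1/d$ in $(q,v\cdot\hat\zeta)$ gives (i), because $e_H$ is $\sqrt{N/D}$-Lipschitz and $\|Z\|\le2\sqrt N$.

Under the hypothesis of (ii) we get $X_2<0$. No hyperplane then separates $H$ from $Z(\mathrm{conv}\,\Sigma)$, so these sets meet. ∎

We will need sets $H$ that depend on $Z$. The next lemma has a failure probability small enough for a union bound over all of them.

**Lemma A.4.** *Let $H$ also be symmetric, and let $1\le B\le\ell^C$. Put*
$$\Gamma(H)^2=\max_{0\le\beta\le B}[\beta^2-e_H(\beta)^2],\qquad K_\tau=\{v:|v|\le B,\ \mathrm{dist}(Zv,H)\le\tau\sqrt D\}.$$
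*With probability at least $1-\exp(-d^{3/2})$,*
$$\mathcal W(K_0)\le\Gamma(H)+o(1),\qquad\mathcal W(K_{2B\kappa})\ge\Gamma(H)-o(1).$$
*The errors are uniform in $H$.*

*Proof.* Consider
$$\Psi(Z)=\mathbb E_\zeta\max_{|v|\le B}\Big[\frac{\zeta\cdot v}{\sqrt D}-\kappa|v|^2-\frac{\mathrm{dist}(Zv,H)}{\kappa\sqrt D}\Big],$$
and let $v_Z(\zeta)$ be the unique maximizer. The maximum lies in $[0,B|\zeta|/\sqrt D]$. In particular $v_Z(\zeta)\in K_{2B\kappa}$ when $|\zeta|\le2\sqrt D$. Therefore
$$\mathcal W(K_0)-\kappa B^2\le\Psi(Z)\le\mathcal W(K_{2B\kappa})+o(1).$$

To compute $\mathbb E\Psi$, fix $\zeta$ with $\big||\zeta|/\sqrt D-1\big|\le\eta$ and apply Lemma A.3 with $\hat\zeta=\zeta/|\zeta|$. Part (i) gives $(v_Z\cdot\hat\zeta)^2\le\Gamma(H)^2+o(1)$. For the lower bound, let $\beta$ attain $\Gamma(H)$ and use (ii) with $q=e_H(\beta)+\eta$. If this $q$ exceeds $\beta$, then $\Gamma(H)=o(1)$ and $v=0$ suffices. The exceptional events contribute $o(1)$, so $\mathbb E\Psi=\Gamma(H)+o(1)$.

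By strong concavity, $v_Z$ is $(2\kappa\sqrt D)^{-1}$-Lipschitz in $\zeta$. It is odd because $H$ is symmetric. The variance bound then gives $\|\mathbb E_\zeta v_Zv_Z^\top\|\le(4\kappa^2D)^{-1}$. For any matrix $X$,
$$\Psi(Z)-\Psi(Z+X)\le\frac{\mathbb E_\zeta|Xv_Z|}{\kappa\sqrt D}\le\frac{\|X\|_F}{2\kappa^2D}.$$
Hence $\mathbb P(|\Psi-\mathbb E\Psi|>\kappa)\le2\exp(-2\kappa^6D^2)\le\exp(-d^{3/2})$. ∎

We apply this lemma to families indexed by the grid $\mathcal A=\{d^{-2},2d^{-2},\dots,d\}^N$. Since $\log|\mathcal A|=o(d^{3/2})$, it holds w.h.p. for all members of such a family at once.

### A.3 Construction of memorizing units

For $r\in[0,\infty)^N$, define
$$G(r)^2=\max_{\beta\ge0}\Big[\beta^2-\frac1D\sum_{j\le N}\Delta(\beta,r_j^{1/p})\Big].$$
By (A.4) applied to the first $4D$ terms, a maximizer satisfies
$$\beta^2\le D^{-1}\sum_{j\le4D}r_j^{2/p}.$$
The condition $(G^2+D^{-1}\sum_j\Delta(\beta,t_j))^{1/2}\le\beta$ is convex in $(G,\beta,t)$. It follows that $G$ is continuous, nondecreasing and concave in $r$. Also $G(\tau r)=\tau^{1/p}G(r)$.

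The labels we need are
$$r_i(b)=s_i^{p-1}(s_i+b\cdot z_i),\qquad b\in\mathbb R^D,$$
and $G(r(b))$ refers to their first $N$ coordinates. Suppose these coordinates are nonnegative and $|b|\le C$. Then $r_j(b)^{1/p}\le s_j+|b\cdot z_j|$, and the singular value bounds show that
$$\text{the maximizing }\beta\text{ is at most }C,\qquad\sum_{j\le N}r_j(b)\le N\ell^C.\tag{A.5}$$

**Proposition A.5.** *Fix $\theta'>\theta$. Let $b$ be a function of $(g_i)$ and $Z$, and put $r=r(b)$. Suppose that w.h.p. $|b|\le C$, $r_j\ge cs_j^p$ for $j\le N$, and $G(r)\ge\theta'$. Then there is $c'>0$ such that w.h.p. all $r_i$ are positive and there are $v_1,\dots,v_n$ with $v_i\cdot z_i=1$, $|v_i|\le C/\sqrt D$, and*
$$\sum_{i\ne j}r_i|v_i\cdot z_j|^p\le(1-c')\,r_j\qquad\text{for all }j\le n.\tag{A.6}$$

*Proof.* For $i>N$ we have $s_i\ge\ell/2$ and, by independence, $|b\cdot z_i|\le C\sqrt\ell$. Thus $r_i=(1+o(1))s_i^p$ uniformly in $i>N$. Also $r_j\ge\ell^{-C}$ for $j\notin T$. Fix a small $\epsilon>0$ and a constant $B\ge1$ bounding the maximizer $\beta$ of $G(r)$.

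*Step 1: controlling one weighted average.* Let $\lambda$ be a probability vector on $\{1,\dots,N\}$ that vanishes on $T$. Round $\lambda_j/((1+\epsilon)r_j)$ up to obtain $a\in\mathcal A$. Then $\sum_j a_j\le\ell^C$. Put
$$H=\Big\{h:\sum_ja_j|h_j|^p\le1,\ \|h\|_\infty\le\ell,\ h_T=0\Big\}.$$
Let $h_j=h_j(\xi_j)$ attain $\Delta(\beta,r_j^{1/p})$. Replace $h_j$ by $0$ if $j\in T$ or $\lambda_j>d^{-1/2}$, which affects $o(D)$ indices. The sum $\sum_j a_j|h_j|^p$ then has mean at most $(1+\epsilon)^{-1}+o(1)$ and variance at most $\ell^Cd^{-1/2}$. So $h\in H$ with probability at least $1-d^{-1/3}$. On the complement, use $\mathrm{dist}(\beta\boldsymbol\xi,H)\le\beta|\boldsymbol\xi|$. This gives
$$e_H(\beta)^2\le\frac1D\sum_j\Delta(\beta,r_j^{1/p})+o(1),$$
and hence $\Gamma(H)\ge\theta'-o(1)$.

By Lemma A.4, $\mathcal W(K_{2B\kappa})\ge\theta'-o(1)$. By Lemma A.2, each point of $K_{2B\kappa}$ is within $\ell^C\kappa$ of some $v$ for which $Zv$ vanishes on $T$ and is within $\ell^C\kappa$ of $H$ in sup norm. Therefore
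$$K^\lambda=\Big\{v:|v|\le2B,\ (Zv)_T=0,\ \|Zv\|_\infty\le2\ell,\ \sum_j\lambda_j\frac{|v\cdot z_j|^p}{r_j}\le1+2\epsilon\Big\}$$
has width at least $\theta'-o(1)$, simultaneously for all $\lambda$. Let $v^\lambda(\zeta)$ maximize $\zeta\cdot v$ on $K^\lambda$. By concentration, $\zeta\cdot v^\lambda(\zeta)\ge(\theta'-\epsilon)\sqrt D$ with probability at least $1-e^{-cD}$ over $\zeta$.

*Step 2: controlling each small label.* Consider the vector with entries $\mathbb E_\zeta|v^\lambda(\zeta)\cdot z_j|^p/r_j$, for $j\le N$ outside $T$. Its scalar product with $\lambda$ is at most $1+2\epsilon$. Some finite mixture of these vectors has all entries below $1+3\epsilon$. Otherwise, separating their convex hull from that open orthant would give a $\lambda$ contradicting the previous sentence.

For each $i>N$, draw $\lambda$ independently from this mixture, and set
$$\hat v_i=v^\lambda(z_i),\qquad v_i=\hat v_i/(\hat v_i\cdot z_i).$$
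Given $(g_i)$ and $Z$, the variables $|\hat v_i\cdot z_j|^p/r_j$ are independent in $i$ and bounded by $\ell^C$. The weights $s_i^p$ are at most $\ell^C$ times their average. Hoeffding's inequality, a union bound and (A.1) give
$$\sum_{i>N}r_i|v_i\cdot z_j|^p\le\frac{(1+4\epsilon)\,\theta^p}{(\theta'-\epsilon)^p}\,r_j\qquad(j\le N).$$
The factor is below $1$ for small $\epsilon$.

*Step 3: the remaining pairs.* For $i\le N$, set $v_i=P_iz_i/|P_iz_i|^2$, where $P_i$ projects onto the orthogonal complement of $\{z_j:j\in T\setminus\{i\}\}$. Then $|v_i|\le2/\sqrt D$, and the left side of (A.6) vanishes for $j\in T$.

For every pair $i\ne j$ not yet treated, $v_i$ is independent of $z_j$, so $|v_i\cdot z_j|\le C\sqrt{\ell/D}$. The units $i\le N$ contribute at most $\ell^CD^{1-p/2}=o(r_j)$ at any $j\notin T$. The units $i>N$ contribute at most $C\ell^{p/2}=o(r_j)$ at any $j>N$. ∎

Inequality (A.6) yields exact interpolation, as in [12]. The map $\tilde r\mapsto(r_j-\sum_{i\ne j}\tilde r_i|v_i\cdot z_j|^p)_j$ sends the box $\prod_i[0,r_i]$ into itself. By Brouwer's theorem it has a fixed point, so
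$$\sum_i\tilde r_i|v_i\cdot z_j|^p=r_j\quad\text{for all }j,\qquad0\le\tilde r_i\le r_i.\tag{A.7}$$

### A.4 A bound valid for every hidden unit

**Proposition A.6.** *Fix $0<\theta_1<\theta_2$. Let $\mathcal B$ be a nonempty compact convex set determined by $(g_i)$ and $Z$. Suppose that w.h.p. every $b\in\mathcal B$ satisfies $|b|\le C$, $r_j(b)\ge0$ for $j\le N$, and $G(r(b))\le\theta_1$. Then w.h.p. there is $a\in(0,\infty)^N$ such that $\sum_ja_jr_j(b)\le1$ on $\mathcal B$ and, for all $(u,v)$,*
$$\sum_{i>N}R(u\cdot g_i,v\cdot z_i)\le\theta_2^pD^{p/2}\sum_{j\le N}a_jR(u\cdot g_j,v\cdot z_j).\tag{A.8}$$

*Proof. Step 1: choice of $a$.* Fix a small $\epsilon>0$. The set $\mathcal U=\{r\ge0:G(r)\ge\theta_1+\epsilon\}$ is closed, convex, and stable under increasing coordinates. Adding $\eta$ to every coordinate of $r(b)$ increases $G^2$ by at most $C\eta^{1/p}N/D=o(1)$. So for a small fixed $\epsilon'>0$, the compact convex set $\{(1+\epsilon')(r(b)+\eta\mathbf 1):b\in\mathcal B\}$ misses $\mathcal U$.

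Separation gives $a'\ge0$ with $a'\cdot r\le1$ on this set and $a'\cdot r>1$ on $\mathcal U$. In particular $\sum_j a'_j\le1/\eta$. Round $a'_j+\ell^{-C_0}/N$ up to obtain $a\in\mathcal A$. For a large constant $C_0$, (A.5) gives $\sum_j a_jr_j(b)\le1$ on $\mathcal B$. The vector $a$ is independent of $Z'$.

Write $Q(u,v)$ for the sum on the right of (A.8). By Lemma A.1(i) and (R1),
$$Q(u,v)\ge\ell^{-C}\big((\delta|u|)^{p-2}|v|^2+|v|^p\big).\tag{A.9}$$
The convex sets $K(u)=\{v:Q(u,v)\le1\}$ therefore lie in a ball of radius $B=\ell^C$. They all contain $0$.

*Step 2: widths.* Let $H=\{h:\sum_j a_j|h_j|^p\le1\}$. For any $\beta$, let $h$ be the projection of $\beta\boldsymbol\xi$ on $H$, and put $r_j=\mathbb E|h_j|^p$. Then $a'\cdot r\le a\cdot r\le1$, so $r\notin\mathcal U$. Moreover $e_H(\beta)^2\ge D^{-1}\sum_j\Delta(\beta,r_j^{1/p})$. Hence $\Gamma(H)\le\theta_1+\epsilon$, and Lemma A.4 gives $\mathcal W(K(0))\le\theta_1+2\epsilon$.

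By (R4), $\frac12(K(u)-K(u))\subset K(0)$. The set on the left has the same width as $K(u)$. Thus $\mathcal W(K(u))\le\theta_1+2\epsilon$ for every $u$.

*Step 3: the large labels.* For fixed $u$, (A.3) and concentration give
$$\max_{v\in K(u)}\|Z'v\|_p\le(\theta_1+3\epsilon)\sqrt D$$
with probability at least $1-\exp(-D/\ell^C)$. If $|u|\ge d^{C_1}$ with $C_1$ large, (A.9) gives $|v|\le n^{-1/2}$ on $K(u)$, and the bound follows from $\|Z'\|\le2\sqrt n$.

On $|u|\le d^{C_1}$, $|v|\le B$, the Lipschitz constant of $Q$ is polynomial in $d$. So there is a net of polynomial size in $\mathbb R^k$ such that each $u$ has a net point $u'$ with $Q(u',\cdot)\le1+1/d$ on $K(u)$. By convexity, $K(u)\subset(1+1/d)K(u')$. A union bound over the net and the homogeneity of $Q$ give
$$\|Z'v\|_p^p\le(\theta_1+4\epsilon)^pD^{p/2}Q(u,v)\qquad\text{for all }(u,v).$$
Finally, (A.1) and (A.9) give
$$\sum_{i>N}|u\cdot g_i|^{p-2}(v\cdot z_i)^2\le\ell^Cn|u|^{p-2}|v|^2\le\ell^C\delta^2D^{p/2}Q(u,v).$$
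Since $\ell^C\delta^2\to0$, (R3) yields (A.8) for small $\epsilon$. ∎

### A.5 Proof of Theorem 4.1

By (A.1), (A.4), (A.5) and the homogeneity of $\Delta$,
$$G(r(0))^2\to\theta_0^2:=\max_{\beta\ge0}(\beta^2-J\beta^{k+2})=\frac k{k+2}\Big(\frac2{(k+2)J}\Big)^{2/k}.$$
The quantity $\theta$ increases with $\alpha$ and equals $\theta_0$ at $\alpha=\alpha_0$.

**Structure of the minimizers.** Put $f_0(g)=f(g,0)$. We claim that for every $\alpha$, uniformly over $f\in\mathcal M_{n,d}$,
$$0\le f_0\le(1+o(1))f_*,\qquad\mathbb E(f-f_0)^2=o(1).\tag{A.10}$$
The functions $F=f^{1/p}$ and $F_0=f_0^{1/p}$ are seminorms, and $F_*=f_*^{1/p}$ is a norm on $\mathbb R^k$. Summing $f(x_j)=y_j$ over $j\le M$ and using Lemma A.1(i) gives $\sum|v|^p\le C\delta^p$. Here and below, a sum without an index runs over the student's units $(u,v)$.

Fix $g^0$ with $F_*(g^0)=1$. Let $(\bar g,\bar z)$ be the average of the samples with $|g_i-g^0|\le\epsilon$. There are order $n\gg d$ of them, so $|\bar z|\to0$ and $F(0,\bar z)\to0$. Convexity gives $F(\bar g,\bar z)\le1+C\epsilon$, hence $F_0(\bar g)\le1+C\epsilon+o(1)$. Let $g^0$ range over a finite $\epsilon$-net of $\{F_*=1\}$. Then $\tau=\sup F_0/F_*$ satisfies $\tau\le1+C\epsilon+C\epsilon\tau+o(1)$. This proves the first claim.

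The second follows because $|F-F_0|\le F(0,z)$, whose $L^{2p}$ norm is $O(\delta)$. Together they give
$$\mathbb E(f-f_*)^2\le\mathbb Ef_*^2-\mathbb Ef_0^2+o(1).\tag{A.11}$$

**Case $\alpha<\alpha_0$.** Proposition A.5 applies with $b=0$. By (A.7), the student $f=\delta^p\sum_i\tilde r_i|v_i\cdot z|^p$ fits the data. Its $L^2$ norm is at most $C\delta^pD^{-p/2}\sum_is_i^p=O(\delta^p)$. With (A.11), this gives $\mathcal E_{n,d}\to1$.

**Case $\alpha>\alpha_0$.** Apply Proposition A.6 with $\mathcal B=\{0\}$ and $\theta_0<\theta_1<\theta_2<\theta$. Use (A.8) at $(0,v)$ for each unit of a minimizer, and sum:
$$\sum_{i>N}F(0,z_i)^p\le\theta_2^pD^{p/2}\sum_{j\le N}a_jF(0,z_j)^p.$$
The triangle inequality gives $(1-\tau)\delta s_i\le F(0,z_i)\le(1+\tau)\delta s_i$. Hence $(1-\tau)\theta\le(1+\tau)\theta_2+o(1)$, and so $\tau\ge c$. The seminorm $F_0$ then dominates $|u\cdot g|$ for some $u$ with $|u|\ge c$. Thus $\mathbb Ef_0^2\ge c$, and (A.11) concludes the proof. ∎

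### A.6 Proof of Theorem 3.1

The case $\alpha<\alpha_0$ follows from Theorem 4.1. In the rest of this proof, $c$, $C$ and $C_\epsilon$ do not depend on $\alpha$.

Let $f\in\mathcal M_{n,d}$. For each unit, expand $u$ in the basis $(w_\mu^*)$ and write $u=\tau w^*_\mu+u'$, where $\tau$ is a coefficient of largest modulus. Taylor expansion gives $f-f_*=Q-\Lambda$, with
$$Q(x)=\sum R(\tau g^\mu,\,u'\cdot g+v\cdot z),\qquad\Lambda(x)=\sum_{\mu=1}^k\sigma(g^\mu)(A_\mu\cdot g+b_\mu\cdot z)$$
for some $A=(A_\mu)$ and $b=(b_\mu)$. Put
$$U=\sum|u|^{p-2}|u'|^2,\qquad V_2=\sum|\tau|^{p-2}|v|^2,\qquad V_p=\sum|v|^p.$$

**Small labels.** On the data, $\Lambda=Q\ge0$. Since $|g_j|\le C\delta$ for $j\le M$, Lemma A.1(ii) gives $|b|\le C\delta|A|$. The average of $\Lambda(x_j)$ over $j\le M$ is then at most $C\delta^p|A|$. Bounding the average of $Q(x_j)$ from below by Lemma A.1(i) and (R1), we obtain
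$$|b|\le C\delta|A|,\qquad V_2\le C\delta^2|A|,\qquad V_p\le C\delta^p|A|.\tag{A.12}$$

**Averages over all samples.** Let $\chi(g)$ be a fixed bounded function. Start from $\frac1n\sum_i\chi(g_i)(Q-\Lambda)(x_i)=0$ and replace every $z_i$ by $0$.

The $\Lambda$ term changes by $O(|b|)=o(|A|)$. For the $Q$ term, apply (A.3) to the matrix of all the $z_i$. With (A.1), this gives, for all $v$,
$$\frac1n\sum_i|v\cdot z_i|^p\le C(\theta\delta)^{-p}|v|^p,\qquad\frac1n\sum_i|g_i|^{p-2}(v\cdot z_i)^2\le\ell^C|v|^2.$$
By (R1), (R2) and (A.12), the $Q$ term changes by at most $C\epsilon U+C_\epsilon\theta^{-p}|A|+o(|A|)$.

Next replace the empirical mean over $g_i$ by the expectation. This costs $o(U+|A|)$. Indeed,
$$R(\tau g^\mu,u'\cdot g)=p(p-1)\int_0^1(1-t)\,|(\tau w_\mu^*+tu')\cdot g|^{p-2}(u'\cdot g)^2\,dt,$$
and the law of large numbers holds uniformly for $\chi(g)|e\cdot g|^{p-2}(e'\cdot g)^2$ over unit vectors $e,e'\in\mathbb R^k$. We conclude that, uniformly over minimizers,
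$$|\mathbb E\chi(f_0-f_*)|\le C\epsilon U+C_\epsilon\theta^{-p}|A|+o(U+|A|).\tag{A.13}$$

**Choice of test functions.** Let $P(u)=\sum_{\mu<\mu'}t_\mu^2t_{\mu'}^2$ for $u=\sum_\mu t_\mu w^*_\mu$. Then $P(u)\ge c|u|^2|u'|^2$, and $P$ vanishes at the teacher weights. Let $\varphi$ be the Gaussian density and $\chi=\varphi^{-1}P(\nabla)\varphi$. For a unit vector $u$, we have $\mathbb E[\chi\mid u\cdot g=\xi]=P(u)(\xi^4-6\xi^2+3)$. So for all $u\ne0$,
$$\mathbb E\,\chi(g)|u\cdot g|^p=p(p-2)\,\mathbb E|\xi|^p\;|u|^{p-4}P(u).$$
The same identity holds for the bounded function $\chi_0=\mathbb E[\chi|g|^p\mid g/|g|]\,/\,\mathbb E|g|^p$. Since $p>2$, it follows that $U\le C\,\mathbb E\chi_0(f_0-f_*)$.

The $k^2$ functions $\sigma(g^\mu)g^{\mu'}$ are linearly independent. To see this, restrict to the axes and then to the planes of the coordinates $(g^\mu)$, and use $p\ne2$. So there are bounded $\chi_1,\dots,\chi_{k^2}$ with $|A|\le C\max_j|\mathbb E\chi_j\Lambda(g,0)|$. Since $\mathbb EQ(g,0)\le CU$, we get
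$$U+|A|\le C\max_{0\le j\le k^2}|\mathbb E\chi_j(f_0-f_*)|.$$
Combine this with (A.13), choosing first $\epsilon$ small and then $\alpha$, hence $\theta$, large. This forces $U=0$ and $A=0$. By (A.12), also $b=0$ and $V_p=0$. Every unit thus has $u'=0$ and $v=0$, and $f=f_*$. ∎

### A.7 Proof of Theorem 5.1

Here $k=1$ and $\theta=\sqrt{2/\pi}\,\|\xi\|_p\,\alpha^{(p+1)/p}$, so $\alpha=\alpha_c$ corresponds to $\theta=\theta_c$. Let
$$\mathcal B=\{b:s_j+b\cdot z_j\ge0\text{ for all }j\le N\}.$$
By Lemma A.1(ii), $|b|\le C$ on $\mathcal B$.

**Lemma A.7.** *The constant $\theta_c$ is finite. For every $\epsilon>0$ there is $L$ such that w.h.p.:*

*(i) $G(r(b))\le\theta_c+\epsilon$ for all $b\in\mathcal B$;*

*(ii) some $b\in\mathcal B$ has $G(r(b))\ge\theta_c-\epsilon$ and $|b\cdot z_j|\le Ls_j$ for all $j\le N$.*

*Proof.* We begin with two remarks.

First, $\varrho=1$ and $Y=(s+\xi)_+$ satisfy (2) strictly, since the integral equals $\mathbb E\xi_+^3/3<1$. Mix any pair $(\varrho,Y)$ with this one, with weight $\epsilon$, and replace $\beta$ by $(1-\epsilon)\beta$. This gains slack $c\epsilon$ in (2). By monotonicity and homogeneity of $\Delta$, the new objective is at least $(1-\epsilon)^2$ times the old one. So the supremum (1) is unchanged if (2) is made strict, and relaxing (2) by $o(1)$ changes it by a factor $1+o(1)$.

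Second, put $\phi_\beta(s,Y)=\Delta(\beta,(s^{p-1}Y)^{1/p})$. This function is convex in $Y$ and lies in $[0,\beta^2]$. By (A.4) and the Lipschitz property of $\sqrt\Delta$, it is $C\beta^2$-Lipschitz in $\log s$, uniformly in $Y$. By (A.1), replacing $s$ by $s_j$ on each cell $((j-1)/D,j/D]$, $j\le N$, changes (1) and the left side of (2) by $o(1)$, for bounded $\beta$.

We use the following compact convex sets, which are independent of $Z$:
$$H(\beta,I,L)=\Big\{h:\ -s_j\le h_j\le Ls_j\text{ for all }j,\quad\frac1D\sum_{j\le N}\phi_\beta(s_j,s_j+h_j)\le I\Big\}.$$

For (ii), take $(\beta,\varrho,Y)$ satisfying (2) strictly, with nonnegative objective. Let $I$ exceed the integral in (1) by $\epsilon$. Choose $\tilde s_j$ independently and uniformly in the $j$-th cell, and put
$$h_j=\min\{Y(\tilde s_j,\xi_j),Ls_j\}-s_j.$$
The cost of the truncation tends to zero as $L\to\infty$, because
$$\phi_\beta(s,\min\{Y,Ls\})\le\phi_\beta(s,Y)+\phi_\beta(s,Ls),$$
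$$|\min\{Y,Ls\}-s-\varrho\xi|\le|Y-s-\varrho\xi|+(s+\varrho\xi-Ls)_+.$$
For a large fixed $L$, Hoeffding's inequality gives $h\in H=H(\beta,I,L)$ with probability at least $1-\exp(-D/\ell^C)$. Hence $e_H(\varrho)\le\varrho-c$. Lemma A.3(ii), with both radii equal to $\varrho$, gives $b$ with $Zb\in H$. Then $b\in\mathcal B$ and $G(r(b))^2\ge\beta^2-I$. Since $G(r(b))\le C$ on $\mathcal B$ by (A.5), this proves $\theta_c<\infty$ as well as (ii).

For (i), let $b\in\mathcal B$ and $\varrho=|b|$. By (A.5), there are bounded $\beta,I$ on a grid of mesh $1/d$ such that $Zb\in H=H(\beta,I,d/s_1)$ and $\beta^2-I\ge G(r(b))^2-o(1)$. Lemma A.3(i), with a union bound over the grid, gives $e_H(\varrho)\le\varrho+\eta$.

Let $h$ be the projection of $\varrho\boldsymbol\xi$ on $H$. Define $Y(s,\xi)=s_j+\mathbb E[h_j\mid\xi_j=\xi]$ on the $j$-th cell, and $Y=(s+\varrho\xi)_+$ for $s>N/D$. By Jensen's inequality and the second remark, (2) holds up to $o(1)$ and the objective is at least $\beta^2-I-o(1)$. The first remark gives (i). ∎

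**Case $\alpha<\alpha_c$.** Take $b$ from Lemma A.7(ii) and multiply it by $1-\epsilon$. For small $\epsilon$, Proposition A.5 applies, and $|b\cdot z_i|\le Ls_i$ for all $i\le n$. For small $\rho>0$, Taylor expansion gives, uniformly in $i$,
$$r_i^\rho:=\frac{s_i^p-(1-\rho)\,|s_i-\rho\,b\cdot z_i/p|^p}{\rho}=(1+O(\rho))\,r_i(b).$$
So for a small fixed $\rho$, (A.6) holds for $r^\rho$ with a smaller $c'$, and therefore so does (A.7). The student
$$f=(1-\rho)\,|g-\rho\delta\,b\cdot z/p|^p+\rho\,\delta^p\sum_i\tilde r_i|v_i\cdot z|^p$$
fits the data and has $f_0=(1-\rho)f_*$. By (A.10), $\mathcal E_{n,d}\ge\rho^2-o(1)$.

**Case $\alpha>\alpha_c$.** Let $f\in\mathcal M_{n,d}$. Put $\rho=1-\sum|u|^p$ and $b=-p\delta^{-1}\sum\sigma(u)v$. The interpolation conditions read
$$\sum R(ug_i,v\cdot z_i)=\delta^ps_i^{p-1}(\rho s_i+b\cdot z_i),\qquad i\le n.$$
The left side is nonnegative. If $\rho\le0$, Lemma A.1(ii) forces $b=0$, and then $\rho=0$. All remainders vanish, so every $v$ is zero and $f=f_*$.

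If $\rho>0$, then $b/\rho\in\mathcal B$. By Lemma A.7(i), Proposition A.6 applies with $\theta_c<\theta_1<\theta_2<\theta$. Summing (A.8) over the units and dividing by $\rho\delta^p$ gives
$$\sum_{i>N}s_i^p+\sum_{i>N}s_i^{p-1}\,(b/\rho)\cdot z_i\le\theta_2^pD^{p/2}.$$
The first sum is $(1+o(1))\theta^pD^{p/2}$. By Cauchy–Schwarz and $|b/\rho|\le C$, the second is $O(n\delta^{1-p})=o(D^{p/2})$. This contradicts $\theta_2<\theta$.

**The thresholds are distinct.** Let $\beta>0$ attain $\theta_0$, and take
$$Y=(s+\varrho\xi)_++\tfrac\varrho2\,\mathbf 1_{s\le1}.$$
The left side of (2) is at most $\varrho/2+C\varrho^{3/2}$, so (2) holds for small $\varrho$. At $\varrho=0$ the objective in (1) equals $\theta_0^2$.

The number $(s^{p-1}Y)^{1/p}$ lies between $s$ and $Y$. For $\varrho\le1$, the integrand therefore differs from $\Delta(\beta,s)$ by at most $C\varrho(1+|\xi|)$, and the difference vanishes for $s\ge C(1+|\xi|)$. By dominated convergence, the right derivative of the objective at $\varrho=0$ is
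$$-\frac1{2p}\int_0^1\partial_t\Delta(\beta,t)\,dt=\frac{\beta^2-\Delta(\beta,1)}{2p}>0.$$
Hence $\theta_c>\theta_0$, that is, $\alpha_c>\alpha_0$. ∎
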